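# Near-Tight Dimension-Free Rates for Non-Convex Hybrid Federated Learning with a Fixed Server Dataset

Claude

*Autonomous unpublished manuscript*

***Abstract*—In hybrid federated learning (FL), the server advances the aggregated model by training on a dataset of its own. We determine, up to logarithmic factors, what $m$ fixed IID server samples are worth over $T$ communication rounds when the losses are non-convex. Suppose that every sample loss is $L$-smooth, the initial gap is at most $\Delta$, and the gradient variance is at most $\sigma^2$, where $\sigma^2\ge L\Delta/(T+m)$. With two or more non-IID clients, the best dimension-free guarantee on the expected squared gradient norm is**

$$\tilde\Theta\left(\min\left\{\frac{L\Delta}{T+\sqrt{mT}},\ \Big(\frac{L\Delta\sigma}{m}\Big)^{2/3}\right\}\right).$$

**This rate is attained by using each server sample in a single step and then discarding it. The lower bound covers all randomized first-order algorithms whose number of oracle calls is subexponential in the dimension, with arbitrary replay of the data and unrestricted messages. Thus replay gains at most logarithmic factors, and so does the entire server dataset once $T\ge m$. A companion result treats IID clients. The hard instances have dimension at least exponential in $T$.**

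## I. Introduction

Federated learning [1] usually leaves training to the clients and uses the server only for averaging. Yang and Shen [2] observed that the server often has both a small dataset and ample computing power. Their algorithm, CLG-SGD, follows each aggregation with training at the server. It performs well in experiments, most visibly when the clients are non-IID and the server data are IID. For non-convex losses, however, their analysis does not establish an advantage over local SGD. How many rounds can the server data save?

The difficulty is that the dataset is fixed. After one round the model depends on the server's samples, so their gradients are no longer unbiased. The follow-up work [3] avoids this issue by drawing a new server dataset in every round. With fresh data, variance reduction [4], [5] turns $m$ samples per round into a $\sqrt m$-fold speedup, as it does for local steps at the clients [6].

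There are reasons to hope that one fixed dataset can do as well. Statistical preconditioning [7] reuses a server dataset indefinitely, although its general guarantees for non-quadratic losses depend on the dimension. Jin et al. [8] showed that samples can be reused across the subproblems of convex variance reduction. Existing non-convex lower bounds [9], [10] do not settle the matter, because they count gradient evaluations, which cost the server no communication. Even without communication, optimality under adaptive reuse of individually smooth samples is listed as open in [11].

The main contribution of this paper is a lower bound that answers the question for dimension-free guarantees, the kind proved in [2] and [3]. Up to logarithmic factors, $m$ fixed samples are worth no more than $m/T$ fresh samples per round. The matching algorithm uses a standard gradient estimator.

The proof borrows from adaptive data analysis [12], [13] the idea of identifying samples that have been used and making them uninformative afterwards. Here this must be done by a fixed smooth function whose gradients the algorithm can inspect. Two devices make that possible. Projections onto cones record which samples were used without revealing a direction that erases the record. A sorting network forces each advance to consume many samples while every individual loss remains smooth.

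Section II gives the model and Section III the algorithm. Section IV states the rates and proves the upper bounds. Section V proves the lower bound, and Section VI concludes.

## II. System Model and Problem Formulation

**The optimization problem.** Starting from $x=0$, we seek an approximate stationary point of

$$f(x)=\mathbb E_{z\sim\nu}\,l(x;z),\qquad x\in\mathbb R^d .$$

An oracle call at $(x,z)$ returns $l(x;z)$ and $\nabla l(x;z)$.

**The server.** The server holds a dataset $\mathcal D_s$ of $m\ge1$ independent samples from $\nu$. It may call the oracle on them repeatedly, at adaptively chosen points.

**The clients.** We consider two settings.

- *Non-IID clients.* There are $n\ge2$ clients with finite datasets $\mathcal D_i$, and $\nu$ is the average of their empirical distributions. Client $i$ may call the oracle on any element of $\mathcal D_i$. It may also obtain its local objective $f_i$ and $\nabla f_i$ exactly, in one call.
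- *IID clients.* In each round, each of $n$ clients receives $E\ge1$ fresh samples from $\nu$. It may call the oracle on them repeatedly during that round.

**Algorithms.** After an initial server phase there are $T\ge1$ rounds. In a round the server broadcasts, the clients compute separately and upload, and the server computes. The server finally outputs $\hat x$. Messages are unrestricted and randomness is shared.

An algorithm is *admissible* if, with the other parameters fixed, it makes $e^{o(d)}$ oracle calls in dimension $d$. This allows any number of local and server steps that is polynomial in $d$.

Throughout, $c$ and $C$ denote positive universal constants.

## III. Cascaded Training with Single-Use Server Data

Algorithm 1 keeps the aggregate-then-advance order of [2]. The server advances with the recursive gradient estimator of [4], [5].

> **Algorithm 1: Single-use cascade** ($J$ epochs of $K$ steps)
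>
> Set $x_0=0$. In each epoch:
>
> 1. *Aggregate.* Obtain an estimate $g_0$ of $\nabla f(x_0)$, by default the average of the clients' gradients.
> 2. *Advance.* For $j=1,\dots,K$, set $x_j=x_{j-1}-g_{j-1}/(2L)$. If $j<K$, take a batch $\mathcal B$ of $K$ unused server samples and set
> $$g_j=g_{j-1}+\frac1K\sum_{z\in\mathcal B}\big(\nabla l(x_j;z)-\nabla l(x_{j-1};z)\big).$$
> 3. Start the next epoch from $x_K$.
>
> Output a uniformly random one of the points $x_0,\dots,x_{K-1}$ of all epochs.

The advance uses $K(K-1)$ samples per epoch.

## IV. Convergence Analysis

We use the assumptions of the non-convex analysis in [2].

**Assumption 1** *For every $z$, the gradient $\nabla l(\cdot\,;z)$ is $L$-Lipschitz.*

**Assumption 2** *For every $x$, $\mathbb E_{z\sim\nu}\|\nabla l(x;z)-\nabla f(x)\|^2\le\sigma^2$.*

Let $\mathcal E^*$ be the infimum, over admissible algorithms, of the worst-case value of $\mathbb E\|\nabla f(\hat x)\|^2$. The worst case is over all dimensions and all instances that satisfy both assumptions and $f(0)-\inf f\le\Delta$.

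### A. Non-IID Clients

**Theorem 1** *Consider non-IID clients and suppose that $\sigma^2\ge L\Delta/(T+m)$. Put*

$$R_1=\frac{L\Delta}{T+\sqrt{mT}},\qquad R_2=\Big(\frac{L\Delta\sigma}{m}\Big)^{2/3}.$$

*Then*

$$\frac{c\,\min\{R_1,R_2\}}{\log^4(T+m)}\le\mathcal E^*\le C\min\{R_1,R_2\}.$$

**Comparison with the baselines.** Up to logarithmic factors, there are three regimes. Put $T_0=m^{1/3}(L\Delta/\sigma^2)^{2/3}$.

- If $T\ge m$, gradient descent on the clients' data is optimal, and the server data can be ignored.
- If $T_0\ll T\ll m$, the optimal rate is $L\Delta/\sqrt{mT}$. It improves on both the clients-only rate $L\Delta/T$ and the server-only term $R_2$.
- If $T\le\min\{T_0,m\}$, the rate is $R_2$ and does not depend on $T$.

A server dataset redrawn in every round would give $\mathcal O(L\Delta/(T\sqrt m))$, by Lemma 1 below. When $R_1\le R_2$, a fixed dataset is therefore worse by a factor of at least $\sqrt{\min\{m,T\}}$, up to logarithms.

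### B. IID Clients

**Theorem 2** *Consider IID clients with $T\ge2$. Put $\bar E=E+m/T$ and suppose that $\sigma^2\ge L\Delta\sqrt{\bar E}/T$. Then*

$$\frac{c}{\log^4(T+m+E)}\cdot\frac{L\Delta}{T\sqrt{\bar E}}\le\mathcal E^*\le\frac{CL\Delta}{T\sqrt{\bar E}}+\frac{\sigma^2}{nE}.$$

The bounds match up to logarithms once $n$ is large enough that the last term is dominated. The server then contributes the equivalent of $m/T$ additional local samples per round.

### C. Proof of the Upper Bounds

The following argument is standard for recursive estimators.

**Lemma 1** *If $\mathbb E\|g_0-\nabla f(x_0)\|^2\le v$ in every epoch, then Algorithm 1 satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le 4L\Delta/(JK)+v$.*

*Proof.* Put $e_j=g_j-\nabla f(x_j)$. Smoothness gives

$$4L\big(f(x_{j+1})-f(x_j)\big)\le-\|\nabla f(x_j)\|^2+\|e_j\|^2-\tfrac12\|g_j\|^2 .$$

The increments of $e_j$ are martingale differences, so Assumption 1 gives

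$$\mathbb E\|e_j\|^2\le v+\frac1{4K}\sum_{i<j}\mathbb E\|g_i\|^2 .$$

Summed over an epoch, the terms $\mathbb E\|g_j\|^2$ have negative coefficients. Summing over the epochs proves the claim. ∎

For Theorem 1, take $J=T$ and exact client gradients. Let $K$ be the largest integer with $K(K-1)\le m/T$. Then $K\ge\max\{1,\sqrt{m/(2T)}\}$, and the error is at most $10R_1$.

Next put $K_0=(\sigma^2m/(L\Delta))^{1/3}$, so that $R_2=L\Delta K_0/m=\sigma^2/K_0^2$. There are three cases.

- If $1/2\le K_0\le\sqrt{m/8}$, take $K=\lceil K_0\rceil$ and $J=\lfloor m/(2K^2)\rfloor$, and compute each $g_0$ from $K^2$ unused server samples. The error is at most $16L\Delta K/m+\sigma^2/K^2\le33R_2$.
- If $K_0>\sqrt{m/8}$, then $R_2\ge R_1/3$.
- If $K_0<1/2$, the hypothesis on $\sigma$ forces $T>m$, and $R_2\ge\sigma^2\ge R_1/2$.

In every case the error is $\mathcal O(\min\{R_1,R_2\})$.

For Theorem 2, compute $g_0$ from the $nE$ client samples of a round, so that $v=\sigma^2/(nE)$. If $m/T\ge E$, the server advances as above. Otherwise one client performs the advance in every second round, with $K\ge\sqrt{E/2}$. In both cases $JK\ge cT\sqrt{\bar E}$.

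### D. Reduction of the Lower Bounds

**Proposition 1** *Let $b\ge1$ be a power of two. For IID clients, assume also that $b\ge4E$. Then*

$$\mathcal E^*\ge c\min\left\{\frac{L\Delta}{\sqrt b\,(T+m/b)\log^4(T+m+b)},\ \frac{\sigma^2}{b}\right\}.$$

For Theorem 1, put $b_0=\min\{m/T,K_0^2\}$. If $b_0\ge1$, choose $b\in(b_0/2,b_0]$. Then $\sigma^2/b\ge R_2$ and

$$\frac{L\Delta}{\sqrt b\,(T+m/b)}\ge\frac{L\Delta\sqrt b}{2m}\ge c\min\{R_1,R_2\}.$$

If $b_0<1$, choose $b=1$. Apart from the logarithm, the bound is $cL\Delta/(T+m)$. This is at least $cR_1/2$ when $m<T$, and at least $cR_2/2$ when $m\ge T$ and $K_0<1$.

For Theorem 2, choose $b\in[4\bar E,8\bar E)$.

## V. Proof of Proposition 1

The hard loss has the form $\frac12\|y\|^2-\Lambda_z(y)$, and its variables are organized along a tree. A point can be nearly stationary only if it reaches the deepest level. Each step down the tree needs more than $b/2$ samples, and these samples carry no information below that step.

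Put

$$q=\sqrt b,\qquad I=T+\lfloor4m/b\rfloor+1 .$$

Batcher's bitonic network [14] sorts $b$ inputs with $k_0=\frac12\log_2b\,(\log_2b+1)$ layers, each consisting of $b/2$ disjoint comparators. Let $M$ be the least power of two with $M\ge2^{k_0+1}I$, and put

$$k=\log_2M+2+k_0=\mathcal O(\log^2(T+m+b)).$$

We call the possible samples *letters*. They form disjoint sets $Z_{p,j}$ of size $M$, indexed by a *parity* $p\in\{0,1\}$ and a *class* $j\in[b]$. Let $Z_p=\bigcup_jZ_{p,j}$.

Non-IID client $i$ holds $Z_{i\bmod2}$, an odd–even split as in [15]. Thus $\nu$ is uniform on each $Z_p$ and gives it a mass $\pi_p\ge1/3$. For IID clients take $\pi_p=1/2$.

### A. Blocks and Gates

A *block* is a Euclidean space with a basis of *generators* $(v_\alpha)$ whose Gram matrix is

$$G=\mathrm{Id}+\kappa\mathbf 1\mathbf 1^\top,\qquad 0\le\kappa\le1 .$$

Write $Va=\sum_\alpha a_\alpha v_\alpha$. The *cone* of the block is $\{Va:a\ge0\}$. The *amplitude* $|y|_+$ is the norm of the projection of $y$ onto the cone. It equals the maximum of $\langle y,p\rangle$ over cone vectors $p$ of norm at most one.

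Cone vectors have nonnegative inner products with each other. Hence

$$|p+p'+e|_+\ge\|p\|-\|e\|\qquad\text{for $p,p'$ in the cone.}\tag{1}$$

The *force* of a function on a block is its partial gradient with respect to that block. A function is *$C$-regular* if its absolute value, its gradient norm and the Lipschitz constant of its gradient are all at most $C$.

Fix the following smooth scalar functions.

- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,1/4]$ and equals $1$ on $[1/2,\infty)$.
- $\Gamma$ takes values in $[0,1]$, equals $1$ on $[1/2,2]$ and vanishes outside $(1/4,3)$.
- $\varphi$ is odd, has $0\le\varphi'\le1$, equals the identity on $[0,4]$ and is constant on $[5,\infty)$.
- For small $\tau>0$, $\psi_\tau(0)=0$. The derivative $\psi_\tau'$ takes values in $[0,1]$, equals $1$ on $[2\tau,3]$ and vanishes outside $(\tau,4)$. Also $|\psi_\tau''|\le C/\tau$.

**Wells.** The *well* of a block is $W_\tau(y)=\psi_\tau(|y|_+)$. The gradient of $\frac12|y|_+^2$ is the projection onto the cone, so $W_\tau$ has a $(C/\tau)$-Lipschitz gradient. Its value lies in $[0,4]$. Its force lies in the cone and has norm at most one, with equality when $2\tau\le|y|_+\le3$.

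**Transfer gates.** Take input and output blocks with the same index set and Gram matrices satisfying $G/2\preceq G'\preceq G$. Define

$$H(y,y')=\max_{a,a'\ge0}\Big\{\langle y,Va\rangle+\langle y',V'a'\rangle-\tfrac12\big(a^\top Ga+a'^\top G'a'-a^\top G'a'\big)\Big\}.\tag{2}$$

The *transfer gate* is $\Gamma(|y|_+)\,\varphi(H(y,y'))$.

**Product gates.** Take three blocks with $\kappa=0$: two inputs $y_1,y_2$, and an output $y'$ indexed by pairs of input indices. Let $h(s,t)=s^2\varphi(t/s)$ for $s>0$, and $h(s,t)=0$ for $s\le0$. The *product gate* is

$$\Gamma(|y_1|_+)\,\Gamma(|y_2|_+)\sum_{\alpha,\beta}h\big(y_{1\alpha}^+y_{2\beta}^+,\ y'_{\alpha\beta}\big),$$

where the superscript $+$ denotes the positive part.

**Lemma 2** *There is a universal $C_0\ge1$ such that both gates are $C_0$-regular and have the following properties.*

1. *The force on an input of amplitude at most $1/4$ is zero.*
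2. *The force on the output lies in the output cone.*
3. *If the output is zero and all input amplitudes lie in $[1/2,2]$, the force on the output has norm at least $1/6$.*

*Proof.* Property 1 follows from the factors $\Gamma$.

The penalty in (2) is $\frac12$-strongly convex in $(Va,V'a')$. Hence $H\ge0$ has the $2$-Lipschitz gradient $(Va,V'a')$, evaluated at the maximizer, and $\|\nabla H\|^2\le4H$. This gives regularity and property 2 for the transfer gate.

At $y'=0$ and $|y|_+\le2$ we have $H\le|y|_+^2\le4$, so $\varphi'(H)=1$. The optimality conditions imply the entrywise inequalities $V^\top y\le Ga$ and $G'a/2\le G'a'$. The first gives $\|Va\|\ge|y|_+$. Multiplying the second by $a^\top$ gives

$$\|V'a'\|\ge\tfrac12\|V'a\|\ge\frac{\|Va\|}{2\sqrt2}\ge\frac16 .$$

For the product gate, $\nabla h$ is Lipschitz and $\|\nabla h(s,t)\|\le Cs^+$. Put $s=y_1^+(y_2^+)^\top$. The sum is at most $5\|s\|_F^2$ in absolute value. Its partial gradients are

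$$[\partial_sh]\,y_2^+,\qquad[\partial_sh]^\top y_1^+,\qquad[\partial_th],$$

where the brackets denote matrices indexed by $(\alpha,\beta)$. These formulas hold everywhere, because $\partial_sh$ vanishes at $s=0$. Both matrices have Frobenius norm at most $C\|s\|_F$ and are Lipschitz in $(s,y')$. The factors $\Gamma$ restrict the input amplitudes to at most $3$, so the gate is regular.

Finally, $\partial_th\ge0$ and $\partial_th(s,0)=s$ for $s\ge0$. These give properties 2 and 3. ∎

### B. A Circuit That Consumes Many Letters

Fix a parity $p$ and alphabets $\mathcal J_j\subseteq Z_{p,j}$ with $|\mathcal J_j|\ge M/2$. The circuit has $k$ layers of $b$ mutually orthogonal blocks. Every generator carries a nonempty set of letters.

For each class $j$, the circuit begins with a chain of blocks indexed by $\mathcal J_j$, with

$$\kappa=1,\ \tfrac12,\ \tfrac14,\ \dots,\ \tfrac1M,\ 0 .$$

Consecutive blocks are joined by transfer gates. The last gate is allowed because $|\mathcal J_j|\le M$. The generator indexed by $z$ carries $\{z\}$.

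The ends of these chains enter the sorting network. A comparator maps two blocks to two new blocks with $\kappa=0$.

- Its AND block is the output of a product gate. A pair carries the union of the two letter sets.
- Its OR block is the direct sum of copies of the two inputs, each fed by a transfer gate. Letter sets are unchanged.

The *output blocks* are the $\lceil b/2\rceil$ last-layer wires whose Boolean value is $1$ only if more than $b/2$ inputs are $1$.

By induction, setting to $1$ the classes met by a generator's letters puts a $1$ on that generator's wire. Also, each comparator layer at most doubles the size of a letter set. Therefore

$$\text{each output generator carries more than $b/2$ and at most $2^{k_0}$ letters.}\tag{3}$$

Let $u$ collect all the blocks, and let $u_j$ be the first block of class $j$. Define

$$\Phi(u)=\sum_{\text{blocks}}W_\tau+\delta\sum_{\text{gates}}(\text{gate}).$$

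Samples enter only through the *source*

$$S_z(u)=\delta\,bq\,\varphi\big(\langle u_j,v_z\rangle/q\big)\quad\text{if }z\in\mathcal J_j,$$

with $S_z=0$ if $z$ belongs to none of the alphabets. Its mean is

$$\bar S(u)=\delta\sum_{j=1}^b\ \frac{\pi_p}{M}\sum_{z\in\mathcal J_j}q\,\varphi\big(\langle u_j,v_z\rangle/q\big).$$

Without the factor $\delta$, the $j$th summand has a bounded, Lipschitz force that lies in the cone of $u_j$. At $u_j=0$ this force has norm at least $\pi_p|\mathcal J_j|/M\ge1/6$, since $\kappa=1$. After enlarging $C_0$, we may therefore treat its force as that of a gate with no inputs. Fix

$$\delta=\frac1{16C_0},\qquad\tau=\frac{\delta}{36}.$$

**Lemma 3** *Suppose that $u=\nabla(\Phi+\bar S)(u)+p'+e$. Here $p'$ is supported on the output blocks and lies in their cones, and $\|e\|\le\tau q/2$. Then at least $b/4$ output blocks have amplitude at least $1/2$.*

*Proof.* Call a block *faulty* if its part of $e$ has norm greater than $\tau$. Fewer than $b/4$ blocks are faulty. Call a block *live* if its amplitude is at least $1/2$ and, unless it is an output block, at most $2$.

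We claim that a non-faulty block is live whenever one of its incoming gates has only live inputs. At most four gates touch the block, so their total force has norm at most $4C_0\delta=1/4$. A non-output block therefore has norm at most $1+1/4+\tau\le2$.

Suppose that the amplitude were below $2\tau$. Outgoing gates would exert no force, so every force would lie in the cone. The block would be within $\tau$ of its cone and would have norm at most $4\tau$. By Lemma 2, the incoming gate would exert a force of norm at least

$$\delta(1/6-4C_0\tau)\ge\delta/12=3\tau .$$

By (1) the amplitude would be at least $2\tau$, a contradiction.

Hence either the amplitude exceeds $3$, or the well exerts a unit force. In the latter case (1) gives amplitude at least $1-1/4-\tau\ge1/2$. This proves the claim.

Apart from faults, all first-layer blocks are live. A chain link preserves liveness, and a comparator has at least as many live outputs as live inputs. Each fault costs at most one live block. Fewer than $b/4$ last-layer blocks are therefore not live, which proves the lemma. ∎

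### C. The Tree

We define nodes $w$ and sets $B(w)$ of *used letters* recursively. The root has depth $0$ and $B(w)=\varnothing$.

If there are $N_i$ nodes at depth $i<I$, choose $\ell_i$ with $4^{\ell_i}\ge2N_i$. Each such node $w$ has *cells* $(w,\ell)$ for $0\le\ell\le\ell_i$. Every cell is a separate circuit with alphabets

$$\mathcal J_j=Z_{i\bmod2,\,j}\setminus B(w).$$

The children of $w$ are the output generators of its cells. The used letters of a child are its own letters together with $B(w)$. By (3), $|B(w)|\le2^{k_0}I\le M/2$, so the alphabets are large enough.

Let $y\in\mathbb R^D$ collect the variables $y^{w,\ell}$ of all cells. For $i\ge1$, the nodes at depth $i$ are orthonormal generators and form a block $y^{(i)}$ with coordinates $y_w$. The root has the constant coordinate $y^{(0)}=1$.

Define

$$\Theta_i(y)=\Gamma(|y^{(i)}|_+)\Big[1-\Psi\Big(\sum_{i'>i}\Psi(2|y^{(i')}|_+)^2\Big)\Big].$$

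The inner sum has a $C$-Lipschitz gradient, and its squared gradient norm is at most $C$ times its value. Hence $\Theta_i$ is $C$-regular.

If $\Theta_i(y)\ne0$, then $|y^{(i)}|_+>1/4$ and every earlier $\Theta$ vanishes. Thus at most one $\Theta_i$ is nonzero at any point. Since $0\le\Theta_i\le1$, its gradient vanishes wherever it equals $0$ or $1$.

Put $\rho=c_1/\sqrt k$, $\ \theta=\tau\rho/16$ and $s_\ell=\rho2^{-\ell}$, where $c_1$ is a small universal constant. Define

$$\Lambda_z(y)=\sum_{i=1}^IW_\theta(y^{(i)})+\sum_{i=0}^{I-1}\Theta_i(y)\sum_{\substack{(w,\ell):\\ \mathrm{depth}(w)=i}}\Psi(2^\ell y_w)\,\frac{s_\ell^2}{b}\,(\Phi+S_z)\Big(\frac{q\,y^{w,\ell}}{s_\ell}\Big).\tag{4}$$

Each cell uses its own $\Phi$ and $S_z$. We call the term multiplied by $\Theta_i$, together with that factor, *stage $i$*. Write $\Lambda=\mathbb E_z\Lambda_z$.

**Lemma 4** *For sufficiently small $c_1$, the following hold.*

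1. *$\nabla\Lambda_z$ is $C(k+q)$-Lipschitz and has norm at most $C(\sqrt I+q)$.*
2. *$\|\nabla\Lambda_z-\nabla\Lambda\|\le Cq\theta$ and $|\Lambda(y)|\le C(I+\|y\|)$.*
3. *If $\|y-\nabla\Lambda(y)\|\le\theta$, the stages of $\Lambda$ have total gradient of norm at most $1/4$ at $y$.*

*Proof.* Call a cell *open* if $y_w>2^{-\ell-2}$. Only open cells contribute. Where $|y^{(i)}|_+\le3$, summing geometric series gives

$$\sum_{\text{open}}s_\ell^2\le C\rho^2 .\tag{5}$$

Let $F$ denote one part of a cell term, including the rescaling in (4) but not the factors $\Theta_i$ and $\Psi$. Let $y^{w,\ell}_{\rm in}$ be the first layer of the cell. A circuit has $kb$ blocks, each involved in boundedly many terms. Together with $|\varphi(t)|\le\min\{|t|,5\}$, this gives the following bounds, up to constants that do not depend on $c_1$.

| Part | Absolute value of $F$ | Norm of $\nabla F$ | Lipschitz constant of $\nabla F$ |
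|---|---|---|---|
| $\Phi$ | $ks_\ell^2$ | $\sqrt k\,s_\ell$ | $1$ |
| $S_z$ | $qs_\ell^2$ | $qs_\ell$ | $q$ |
| $\bar S$ | $s_\ell\lVert y^{w,\ell}_{\rm in}\rVert$ | $s_\ell$ | $1$ |

For each $w$, the derivatives of $\Psi(2^\ell y_w)$ are nonzero for at most one $\ell$. The corresponding part of a stage therefore has gradient norm at most

$$C\Big[\Big(\sum_{\text{open}}\|\nabla F\|^2\Big)^{1/2}+\sum_{\text{open}}|F|+\Big(\sum_{\text{open}}4^\ell F^2\Big)^{1/2}\Big].$$

By (5), for the three rows this is at most, respectively,

$$C(\sqrt k\rho+k\rho^2),\qquad Cq\rho,\qquad C\rho(1+\|y_{\rm in}\|),\tag{6}$$

where $y_{\rm in}$ collects the first layers of the stage. These estimates give the gradient bounds in claims 1 and 2. The first column of the table gives the bound on $|\Lambda|$.

Within the sum over cells, different nodes use disjoint variables. For one node, the Lipschitz constant of the gradient is at most

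$$C\max_\ell\big(4^\ell\sup|F|+2^\ell\sup\|\nabla F\|+\mathrm{Lip}(\nabla F)\big)\le C(k+q).$$

Multiplication by $\Theta_i$ shows that each stage is $C(k+q)$-regular. When the gradients at two points are compared, at most two stages contribute. The outer wells use disjoint blocks and add $C/\theta\le Ck$. This proves claim 1.

For claim 3, the variables $y_{\rm in}$ occur only inside their own cell terms. The force on them has norm at most $C\sqrt k\rho$, so $\|y_{\rm in}\|\le Cc_1+\theta\le1$. The first and third bounds in (6) then sum to at most $Cc_1\le1/4$. ∎

**Lemma 5** *If $\|y-\nabla\Lambda(y)\|\le\theta$, then $|y^{(I)}|_+\ge2\theta$.*

*Proof.* Put $e=y-\nabla\Lambda(y)$, and let $i$ be the last index with $|y^{(i)}|_+\ge2\theta$. If $i\ge1$, Lemma 4 gives $\|y^{(i)}\|\le1+1/4+\theta\le2$. The well of this block therefore exerts a unit force, and (1) gives $|y^{(i)}|_+\ge1/2$. The same bounds hold for the root.

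Suppose that $i<I$. Then $\Theta_i=1$, all other stages vanish, and every $\nabla\Theta_{i'}$ is zero. Call a cell of stage $i$ *full* if $y_w\ge2^{-\ell-1}$, so that its factor $\Psi$ equals one.

Each node with $y_w\ge2^{-\ell_i-1}$ has a full cell with $2^{-\ell}\ge y_w/2$. The other nodes contribute at most $1/8$ to $|y^{(i)}|_+^2$. Hence

$$\sum_{\text{full}}s_\ell^2\ge\rho^2/32 .$$

In a full cell, the vector $u=qy^{w,\ell}/s_\ell$ satisfies

$$u=\nabla(\Phi+\bar S)(u)+p'+qe^{w,\ell}/s_\ell ,$$

where $p'$ comes from the well of $y^{(i+1)}$. Lemma 3 applies unless $\|e^{w,\ell}\|>\tau s_\ell/2$. The exceptional cells satisfy $\sum s_\ell^2\le4\theta^2/\tau^2=\rho^2/64$.

Every other full cell contributes at least $s_\ell^2/16$ to $|y^{(i+1)}|_+^2$. Thus $|y^{(i+1)}|_+\ge\rho/32\ge2\theta$, contrary to the choice of $i$. ∎

### D. What the Oracle Reveals

Assign to each node $w$ a set $A(w)$ of letters. Declare the root *known*. Declare a generator in a cell of $w$ known if $w$ is known and all of the generator's letters lie in $A(w)$. Let $\mathcal V_A$ be the span of the known generators.

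The assignment is *closed for $z$* if $z\in A(w)$ for every known node $w$ whose alphabets contain $z$.

Let $y_0$ be the vector with $\langle y_0,v\rangle=\gamma$ for every generator $v$. Choose $\gamma>0$ so small that $\|y_0\|\le\theta/2$, and put $\eta=\gamma/(2+2M)$.

The next lemma is the central step. Generators within a block can be strongly correlated, yet the loss does not expose the unknown ones.

**Lemma 6** *Let $A$ be closed for $z$. If $y\in\mathcal V_A$, $\ \zeta\perp\mathcal V_A$ and $\|\zeta\|<\eta$, then*

$$\Lambda_z(y+\zeta-y_0)=\Lambda_z(y-y_0).$$

*Proof.* Consider a transfer gate. Its input and output have the same set $\mathcal A$ of known indices. Write the two parts of $y$ as $V\beta$ and $V'\beta'$, with $\beta,\beta'$ supported on $\mathcal A$.

Evaluate (2) at the shifted point $y+\zeta-y_0$, and let $(a,a')$ be the maximizer among vectors supported on $\mathcal A$. Neither this maximizer nor its value depends on $\zeta$. We show that it is also the unrestricted maximizer.

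Define

$$e_\alpha=\beta_\alpha-a_\alpha+\tfrac12a'_\alpha,\qquad r=\kappa\sum_\alpha(\beta_\alpha-a_\alpha)+\tfrac12\kappa'\sum_\alpha a'_\alpha-\gamma .$$

The derivative of the objective with respect to $a_\alpha$ is $e_\alpha+r$ for known $\alpha$, and $r+\langle\zeta,v_\alpha\rangle$ for unknown $\alpha$.

Optimality gives $e_\alpha\le-r$ on $\mathcal A$. Since $\kappa'\le\kappa$ and $a'\ge0$,

$$r\le\kappa\sum_{\alpha\in\mathcal A}e_\alpha-\gamma\le-\kappa|\mathcal A|\,r-\gamma .$$

Every block has $\kappa|\mathcal A|\le M$, so $r\le-\gamma/(1+M)=-2\eta$. As $\|v_\alpha\|\le\sqrt2$, the derivative is negative for every unknown $\alpha$.

The same argument applies to $a'$, with

$$e'_\alpha=\beta'_\alpha-a'_\alpha+\tfrac12a_\alpha,\qquad r'=\kappa'\sum_\alpha e'_\alpha-\gamma .$$

By concavity, $(a,a')$ is the unrestricted maximizer. Hence $H$ does not depend on $\zeta$.

Dropping $a'$ from this argument shows that no amplitude depends on $\zeta$, because $\frac12|y|_+^2=\max_{a\ge0}\{\langle y,Va\rangle-\frac12a^\top Ga\}$.

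In a block with $\kappa=0$, the known coordinates do not depend on $\zeta$ and the unknown coordinates are negative. Thus a nonzero term of a product gate involves two known inputs and their pair, which is also known. Likewise, the cells of an unknown node have $\Psi(2^\ell y_w)=0$. In the cells of a known node, closedness ensures that $S_z$ is zero or involves a known generator. No term of (4) depends on $\zeta$. ∎

### E. Counting Rounds

Condition on all samples and on the algorithm's random seed. Call the step from a node to a child *paid* if fewer than $b/4$ of the child's letters lie in $\mathcal D_s$. The *cost* of a node is the number of paid steps on its path from the root.

For $t\ge0$ and a set $Z'$ of letters, define

$$A_t^{Z'}(w)=\begin{cases}\text{all letters},&\mathrm{cost}(w)<t,\\ \mathcal D_s\cup Z',&\mathrm{cost}(w)=t,\\ \varnothing,&\mathrm{cost}(w)>t.\end{cases}$$

Assign $A_t^\varnothing$ to the server after $t$ uploads. Assign $A_t^{Z'}$ to a client in round $t+1$, where $Z'$ is the set of letters it can query in that round. These assignments are nested:

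$$A_t^\varnothing\subseteq A_t^{Z'}\subseteq A_{t+1}^\varnothing .\tag{7}$$

Each assignment is closed for all the letters of its party.

- For the server or an IID client, $|Z'|\le b/4$. By (3), a step whose letters lie in $\mathcal D_s\cup Z'$ is unpaid. No known node has cost above $t$.
- For a non-IID client, $Z'=Z_p$. A known node of cost $t+1$ was reached by a step that used a letter of $Z_p$. Its own alphabets lie in $Z_{1-p}$, and it has no known children.

An unpaid step adds at least $b/4$ new elements of $\mathcal D_s$ to $B(w)$. A path therefore has at most $4m/b$ unpaid steps. Under $A_T^\varnothing$, every known node has depth at most

$$T+\lfloor4m/b\rfloor<I .\tag{8}$$

### F. Arbitrary Randomized Algorithms

We finish with a random embedding and a bounded reparametrization, following the method of [16]. Let $U\in\mathbb R^{d\times D}$ be a uniformly random isometry. Put

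$$\chi(x)=\big(1-\Psi(\|x\|/(4R))\big)\,x,\qquad l(x;z)=\tfrac12\|x\|^2-\Lambda_z\big(U^\top\chi(x)-y_0\big).$$

The map $\chi$ is the identity on the ball of radius $R$ and has norm at most $2R$. Its Jacobian is bounded by $C$ and is $(C/R)$-Lipschitz.

Choose $R$ to be a sufficiently large multiple of $\sqrt I+q$. By Lemma 4,

$$\mathrm{Lip}(\nabla l(\cdot\,;z))\le C(k+q),\qquad\|\nabla l-\nabla f\|\le Cq\theta,\qquad f(0)-\inf f\le CI,\tag{9}$$

and $\|\nabla f(x)\|\ge1$ whenever $\|x\|\ge R$.

Let $P_A$ be the orthogonal projection onto $\mathcal V_A$. Consider an ideal run in which each party is answered with $P_AU^\top$ in place of $U^\top$, where $A$ is its current assignment. By (7), its queries depend on $U$ only through $UP_A$. The same holds for the output, with $A=A_T^\varnothing$.

Given $UP_A$, the image of a unit vector in $\mathcal V_A^\perp$ is uniform on the unit sphere of a space of dimension at least $d-D$. The standard spherical cap bound shows that each query or output $x$ satisfies

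$$\Pr\big(\|(\mathrm{Id}-P_A)U^\top\chi(x)\|\ge\eta\big)\le2D\exp\Big(-\frac{(d-D)\eta^2}{8R^2D}\Big).$$

The quantities $D$, $R$ and $\eta$ do not depend on $d$, and there are $e^{o(d)}$ queries. For large $d$, with probability at least $1/2$, none of these events occurs. Lemma 6 then applies in a neighborhood of every query, so ideal and true values and gradients agree. By induction, the two runs coincide.

On this event, put $y=U^\top\chi(\hat x)-y_0$. By (8), every coordinate of $y^{(I)}$ is negative. If $\|\hat x\|<R$, Lemma 5 gives

$$\|\nabla f(\hat x)\|\ge\|U^\top\nabla f(\hat x)\|=\|y+y_0-\nabla\Lambda(y)\|\ge\theta/2 .$$

The same bound holds if $\|\hat x\|\ge R$. Averaging over the samples and the seed, some fixed $U$ has $\mathbb E\|\nabla f(\hat x)\|^2\ge\theta^2/8$.

Finally, apply this argument to the rescaled losses $(\lambda^2/\mu)\,l(\mu x/\lambda;z)$, where

$$\mu=\frac{cL}{k+q},\qquad\lambda^2=c\min\Big\{\frac{\mu\Delta}{I},\ \frac{\sigma^2}{b\theta^2}\Big\}.$$

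By (9), they satisfy Assumptions 1 and 2 and have initial gap at most $\Delta$. Gradients are multiplied by $\lambda$. Since $\theta^2\ge c/k$,

$$\mathcal E^*\ge\frac{\lambda^2\theta^2}{8}\ge c\min\Big\{\frac{L\Delta}{k(k+q)I},\ \frac{\sigma^2}{b}\Big\}.$$

The estimates $k(k+q)\le2k^2\sqrt b$ and $I\le4(T+m/b)$ prove Proposition 1, and with it Theorems 1 and 2. ∎

## VI. Conclusions

For individually smooth non-convex losses, non-IID clients and $\sigma^2\ge L\Delta/(T+m)$, we have determined the dimension-free minimax rate of hybrid FL up to logarithmic factors. A fixed server dataset improves on both clients-only and server-only training over an explicit range of round counts. Its full worst-case benefit is already obtained by using each sample in one step. Under the variance condition of Theorem 2, single use is also near-optimal with sufficiently many IID clients.

The lower bounds concern oracle access to the losses and use very high dimension. They do not exclude gains from replay in moderate dimension or for structured models. Whether the same rates persist in dimension polynomial in $m$ and $T$ is not settled here.
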